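# An elementary proof of the algebraic characterization of regularized kernel methods

Claude

*Autonomous unpublished manuscript*

**Abstract** A theorem of Dinuzzo and De Nicolao characterizes the coefficients of a kernel method with convex loss by fixed-point equations whose nonlinearities are monotone and Lipschitz continuous. The known proofs start from sub-differential calculus, and then either glue together local implicit functions or appeal to the theory of resolvents. We give a short proof that needs none of these tools. The nonlinearities are defined by an explicit sup-min formula, which displays their monotonicity and Lipschitz continuity. The optimality conditions, including the kernel expansion itself, follow from one least-squares problem on a box. The whole statement is recovered, with bias term and possibly singular kernel matrix, and the only convex analysis involved concerns slopes of functions of one real variable.

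**Keywords** Kernel methods · Representer theorem · Convex loss · Fixed-point equations · Sup-min formula

## 1 Introduction

Many learning algorithms, from smoothing splines to support vector machines, minimize a convex empirical loss plus the squared norm of an RKHS (Reproducing Kernel Hilbert Space). The representer theorem (Kimeldorf and Wahba 1971; Schölkopf et al. 2001) reduces such a problem to finding finitely many coefficients. For losses with corners, Steinwart (2003) and De Vito et al. (2004) described these coefficients through sub-differential inclusions. Extending a result for regression (Dinuzzo et al. 2007), Dinuzzo and De Nicolao (2009, Theorem 1) turned the inclusions into equations $a_i=S_i(z_i)$. They construct each $S_i$ piece by piece, using the Implicit Function Theorem where the loss is smooth. They then bound the derivatives of the pieces and check that adjacent pieces meet.

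The simplest earlier route known to us is that of Dinuzzo (2010, Theorem 1 and Corollary 1), which treats the case without bias. There, the representer theorem gives a finite-dimensional problem, and sub-differential calculus gives its optimality condition. The null space of the kernel matrix is then dealt with, and the inclusion is rewritten by means of a resolvent. That the resolvent is everywhere defined, monotone and Lipschitz continuous comes from the theory of Minty (1962) and Moreau (1965). Related equations based on proximity operators appear in Micchelli et al. (2011), Argyriou et al. (2013) and Wang and Xu (2020).

This note replaces that chain of results by two elementary observations. The first is that $S_i(z)$ is the height at which a rising line crosses a falling curve. This height is the supremum of their pointwise minimum, even if the curve jumps. The device is the one behind the integral of Sugeno (1974) and the $h$-index (Torra and Narukawa 2008), and building a Lipschitz function as a supremum goes back to McShane (1934).

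The second observation is that, if the optimality equations are solved in the least-squares sense, a nonzero residual is a descent direction. This is the classical idea of steepest descent along the shortest sub-gradient (see Hiriart-Urruty and Lemaréchal 1993), also found in nearest-point proofs of Farkas' lemma (see Kager 2022). Here the admissible coefficients form a box, so the idea reduces to checking one sign per coordinate. Neither device is new, and the functions $S_i$ are the known resolvents up to sign and scale. Our contribution is the resulting proof.

Section 2 states the theorem and compares the proofs. Section 3 applies the sup-min formula to some losses, and Sect. 4 concludes. The complete proof is in the Appendix. Vectors of coefficients are written in boldface.

## 2 Algebraic characterization through a sup-min formula

Let $(x_1,y_1),\ldots,(x_\ell,y_\ell)\in X\times Y$ be the data, $\mathcal H$ a real RKHS on $X$ with kernel $K$, and $\psi_1,\ldots,\psi_m$ real functions on $X$ spanning the bias space. The case without bias is $m=0$. Assume that each loss $V_i:=V(y_i,\cdot):\mathbb R\to\mathbb R$ is convex, and fix $C>0$. The problem is to minimize

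$$
J(h,\mathbf b):=C\sum_{i=1}^{\ell}V_i\Big(h(x_i)+\sum_{j=1}^m b_j\psi_j(x_i)\Big)+\frac12\|h\|_{\mathcal H}^2,
\qquad (h,\mathbf b)\in\mathcal H\times\mathbb R^m. \tag{1}
$$

Write $D_i^-$ and $D_i^+$ for the left and right derivatives of $V_i$, and set $\Psi_{ij}:=\psi_j(x_i)$. Given $\delta>0$, let

$$
c_i:=\delta K(x_i,x_i),\qquad z_i(\mathbf a,\mathbf b):=c_ia_i-\hat f(x_i;\mathbf a,\mathbf b),
$$

where

$$
\hat f(x;\mathbf a,\mathbf b):=\sum_{i=1}^{\ell}a_iK(x_i,x)+\sum_{j=1}^m b_j\psi_j(x).
$$

We assume $K(x_i,x_i)>0$, as is implicit in the original statement, which divides by this number. The proof rests on the definition

$$
S_i(z):=\sup_{s\in\mathbb R}\ \min\Big\{\frac{z+s}{c_i},\ -CD_i^+(s)\Big\},\qquad z\in\mathbb R. \tag{2}
$$

**Theorem 1** (Dinuzzo and De Nicolao 2009) *For every $\delta>0$, the following statements hold.*

(i) *Each $S_i$ is finite, non-decreasing, and Lipschitz continuous with constant $1/c_i$.*

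(ii) *A pair $(h,\mathbf b)$ minimizes (1) if and only if $h=\sum_i a_iK(x_i,\cdot)$ for a vector $\mathbf a$ such that*

$$
a_i=S_i\big(z_i(\mathbf a,\mathbf b)\big)\quad(i=1,\ldots,\ell),\qquad \Psi^T\mathbf a=\mathbf 0. \tag{3}
$$

*Suppose, in addition, that $V_i$ is twice differentiable outside a finite set $\{\gamma_1,\ldots,\gamma_n\}$, which may depend on $i$, and let*

$$
I_k:=\big[-\gamma_k-c_iCD_i^+(\gamma_k),\ -\gamma_k-c_iCD_i^-(\gamma_k)\big].
$$

(iii) *On $I_k$, one has $S_i(z)=(\gamma_k+z)/c_i$.*

(iv) *Outside the intervals $I_k$, the function $S_i$ is differentiable, and $S_i(z)$ is the unique solution $a$ of*

$$
a=-CV_i'(c_ia-z). \tag{4}
$$

The proof in the Appendix is simpler than the earlier ones in three respects. First, $S_i$ is given by a formula, so no equation or auxiliary minimization has to be solved in order to define it. Second, its monotonicity and Lipschitz continuity are inherited from the truncated lines in (2). Corners and smooth points are treated alike, and no junctions have to be examined. Third, the kernel expansion, the inclusions and the constraint $\Psi^T\mathbf a=\mathbf 0$ are proved together, by showing that one vector vanishes. Neither the bias nor a singular kernel matrix requires any additional argument.

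Only the positivity of the $c_i$ is used. Hence, if some $K(x_i,x_i)$ vanishes, the theorem remains true with any positive number as $c_i$.

Statement (ii) is the sense in which the equations define the coefficients: every solution of (3) gives a minimizer, and every minimizer arises in this way. Existence and uniqueness do not follow from the hypotheses. For $V_i(t)=e^{-t}$ and a constant bias, the infimum of (1) is not attained. For $\ell=2$, $x_1=x_2$, $V_i(t)=|t|$ and no bias, every $\mathbf a=(\theta,-\theta)^T$ with $|\theta|\le C$ solves (3). On the other hand, $h$ is always unique, by strict convexity of the squared norm, so $\mathbf a$ is unique whenever the kernel matrix is nonsingular.

## 3 Examples

For a piecewise linear loss, $D_i^+$ takes finitely many values, and (2) becomes a maximum with one term for each linear piece. The two cases below recover, for $\delta=1$, expressions given in Dinuzzo and De Nicolao (2009, Sect. 5).

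*Example 1* (Hinge loss) Let $y_i=1$ and $V_i(t)=\max\{0,1-t\}$. Then $-CD_i^+(s)$ equals $C$ for $s<1$ and $0$ for $s\ge1$. Taking the supremum over each half-line gives

$$
S_i(z)=\max\Big\{\min\Big\{\frac{z+1}{c_i},C\Big\},\ 0\Big\}.
$$

*Example 2* ($\epsilon$-insensitive loss) Let $V_i(t)=\max\{0,|y_i-t|-\epsilon\}$ with $\epsilon>0$. Now $-CD_i^+$ takes the values $C,0,-C$, with jumps at $y_i-\epsilon$ and $y_i+\epsilon$. In terms of $\eta:=y_i+z$,

$$
S_i(z)=\max\Big\{\min\Big\{\frac{\eta-\epsilon}{c_i},C\Big\},\ \min\Big\{\frac{\eta+\epsilon}{c_i},0\Big\},\ -C\Big\}.
$$

## 4 Conclusions

The algebraic characterization can be derived directly from the variational problem, using one-sided derivatives and the compactness of a box. The equations and their global regularity hold for every finite convex loss, and second derivatives are needed only to differentiate $S_i$. The argument relies on the empirical loss being a sum of scalar terms, as in (1). For the non-separable losses also considered by Dinuzzo (2010), resolvents remain the natural tool.

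## Appendix

We first recall two textbook facts about a convex function $V:\mathbb R\to\mathbb R$ with one-sided derivatives $D^\pm$:

$$
V(u)\ge V(t)+p\,(u-t)\quad\text{for all }u,t\in\mathbb R\text{ and }p\in[D^-(t),D^+(t)], \tag{5}
$$

$$
D^+\text{ is non-decreasing},\qquad \lim_{s\uparrow t}D^+(s)=D^-(t),\qquad \lim_{s\downarrow t}D^+(s)=D^+(t). \tag{6}
$$

Both hold because the chord slope $\sigma(t,u):=(V(u)-V(t))/(u-t)$ is non-decreasing in each endpoint. Indeed, this makes $D^\pm$ finite, so that $V$ is continuous, and gives $D^-(t)\le D^+(t)\le\sigma(t,u)\le D^-(u)$ for $t<u$. This proves (5) and the monotonicity of $D^+$. It also gives $\sigma(u,s)\le D^+(s)\le D^-(t)$ for $u<s<t$, and $D^+(t)\le D^+(s)\le\sigma(s,u)$ for $t<s<u$. Letting $s\to t$ and then $u\to t$ yields the two limits.

*Proof of Theorem 1* Define the nonempty compact intervals

$$
A_i(t):=[-CD_i^+(t),\,-CD_i^-(t)].
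$$

In Steps 1 and 3, the index $i$ is fixed and omitted.

*Step 1: the function $S$.* Put $N:=-CD^+$, a non-increasing function. For all $z$ and $s$,

$$
\min\Big\{\frac{z+s}{c},N(s)\Big\}\ \le\ S(z)\ \le\ \max\Big\{\frac{z+s}{c},N(s)\Big\}. \tag{7}
$$

The lower bound holds by definition. The upper bound holds because every $u$ satisfies either $u\le s$ or $N(u)\le N(s)$. Thus $S$ is finite. As a supremum of non-decreasing $(1/c)$-Lipschitz functions of $z$, it has the same two properties. This proves (i).

Next we show that, for all real $a$ and $t$,

$$
a=S(ca-t)\iff a\in A(t). \tag{8}
$$

By (7), $S(ca-t)$ lies between $a+(s-t)/c$ and $N(s)$ for every $s$. If it equals $a$, then $N(s)\le a$ for $s>t$ and $N(s)\ge a$ for $s<t$, so $a\in A(t)$ by (6). Conversely, if $a\in A(t)$, let $s\uparrow t$ in the lower bound and take $s=t$ in the upper bound:

$$
a=\min\{a,-CD^-(t)\}\le S(ca-t)\le\max\{a,-CD^+(t)\}=a.
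$$

*Step 2: optimality.* In the Hilbert space $\mathcal H\times\mathbb R^m$, fix $w=(h,\mathbf b)$ and set

$$
\varphi_i:=\big(K(x_i,\cdot),\psi_1(x_i),\ldots,\psi_m(x_i)\big),\qquad
t_i:=\langle w,\varphi_i\rangle,\qquad
r(\mathbf a):=\sum_{i=1}^\ell a_i\varphi_i-(h,\mathbf 0).
$$

By the reproducing property, $t_i$ is the argument of $V_i$ in (1). The equation $r(\mathbf a)=0$ says that $h=\sum_i a_iK(x_i,\cdot)$ and $\Psi^T\mathbf a=\mathbf 0$, and in that case $z_i(\mathbf a,\mathbf b)=c_ia_i-t_i$. By (8), statement (ii) therefore says that $w$ is a minimizer if and only if $r$ vanishes at some point of the box

$$
Q:=A_1(t_1)\times\cdots\times A_\ell(t_\ell).
$$

For any $\mathbf a$ and any $v=(g,\boldsymbol\beta)\in\mathcal H\times\mathbb R^m$, write $v_i:=\langle v,\varphi_i\rangle$. Expanding $\|h+g\|_{\mathcal H}^2$ gives

$$
J(w+v)-J(w)=\sum_{i=1}^\ell\big[CV_i(t_i+v_i)-CV_i(t_i)+a_iv_i\big]-\langle r(\mathbf a),v\rangle+\frac12\|g\|_{\mathcal H}^2. \tag{9}
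$$

If $\mathbf a\in Q$, each bracket is nonnegative by (5). If also $r(\mathbf a)=0$, then $w$ is a minimizer.

Conversely, let $w$ be a minimizer. Choose $\mathbf a$ minimizing $\frac12\|r(\mathbf a)\|^2$ on the compact box $Q$, and write $r=r(\mathbf a)$. The partial derivative of this function with respect to $a_i$ is $\langle r,\varphi_i\rangle$. If it is positive, $a_i$ must be the lower endpoint $-CD_i^+(t_i)$. If it is negative, $a_i$ must be the upper endpoint $-CD_i^-(t_i)$.

Now take $v=\tau r$ in (9), with $\tau\downarrow0$. In both cases the $i$-th bracket is $o(\tau)$, by the definition of the one-sided derivatives. If $\langle r,\varphi_i\rangle=0$, the bracket is zero. Hence

$$
0\le J(w+\tau r)-J(w)=-\tau\|r\|^2+o(\tau),
$$

which forces $r=0$. This proves (ii).

*Step 3: the pieces of $S$.* By the definition of $I_k$, and by (8) with $t=\gamma_k$,

$$
z\in I_k\iff\frac{\gamma_k+z}{c}\in A(\gamma_k)\iff S(z)=\frac{\gamma_k+z}{c}.
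$$

This proves (iii). It also shows that, for $z$ in the open set $U:=\mathbb R\setminus\bigcup_kI_k$, the point $t:=cS(z)-z$ is none of the $\gamma_k$. Then $A(t)=\{-CV'(t)\}$, so $S(z)$ solves (4) by (8). Again by (8), any solution of (4) equals $S(z)$.

Finally, let $\tilde z\in U\setminus\{z\}$ and $\tilde t:=cS(\tilde z)-\tilde z$. Since $z=-t-cCV'(t)$, and likewise for $\tilde z$, we have $\tilde t\ne t$ and

$$
\frac{S(\tilde z)-S(z)}{\tilde z-z}=\frac{Cq}{1+cCq},\qquad q:=\frac{V'(\tilde t)-V'(t)}{\tilde t-t}\ge0.
$$

As $\tilde z\to z$, statement (i) gives $\tilde t\to t$, so $q\to V''(t)$. Thus $S$ is differentiable at $z$, which proves (iv). □

## References

Argyriou, A., Baldassarre, L., Micchelli, C. A., & Pontil, M. (2013). On sparsity inducing regularization methods for machine learning. arXiv:1303.6086.

De Vito, E., Rosasco, L., Caponnetto, A., Piana, M., & Verri, A. (2004). Some properties of regularized kernel methods. *Journal of Machine Learning Research*, *5*, 1363–1390.

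Dinuzzo, F. (2010). Fixed-point and coordinate descent algorithms for regularized kernel methods. arXiv:1008.5090.

Dinuzzo, F., & De Nicolao, G. (2009). An algebraic characterization of the optimum of regularized kernel methods. *Machine Learning*, *74*, 315–345.

Dinuzzo, F., Neve, M., De Nicolao, G., & Gianazza, U. P. (2007). On the representer theorem and equivalent degrees of freedom of SVR. *Journal of Machine Learning Research*, *8*, 2467–2495.

Hiriart-Urruty, J.-B., & Lemaréchal, C. (1993). *Convex analysis and minimization algorithms I*. Berlin: Springer.

Kager, W. (2022). A short simple proof of closedness of convex cones and Farkas' lemma. arXiv:2208.11678.

Kimeldorf, G., & Wahba, G. (1971). Some results on Tchebycheffian spline functions. *Journal of Mathematical Analysis and Applications*, *33*(1), 82–95.

McShane, E. J. (1934). Extension of range of functions. *Bulletin of the American Mathematical Society*, *40*, 837–842.

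Micchelli, C. A., Shen, L., & Xu, Y. (2011). Proximity algorithms for image models: denoising. *Inverse Problems*, *27*, 045009.

Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, *29*, 341–346.

Moreau, J.-J. (1965). Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France*, *93*, 273–299.

Schölkopf, B., Herbrich, R., & Smola, A. J. (2001). A generalized representer theorem. In *Computational learning theory* (pp. 416–426). Berlin: Springer.

Steinwart, I. (2003). Sparseness of support vector machines. *Journal of Machine Learning Research*, *4*, 1071–1105.

Sugeno, M. (1974). *Theory of fuzzy integrals and its applications*. Ph.D. thesis, Tokyo Institute of Technology.

Torra, V., & Narukawa, Y. (2008). The h-index and the number of citations: two fuzzy integrals. *IEEE Transactions on Fuzzy Systems*, *16*(3), 795–797.

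Wang, R., & Xu, Y. (2020). Representer theorems in Banach spaces: minimum norm interpolation, regularized learning and semi-discrete inverse problems. arXiv:2006.14101.
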